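# Moffatt's Exponent Is the Interior Convergence Order of an Augmented High Order Compact Solver for Stokes Cavity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented high order compact (HOC) scheme of Li, Pan, Qian and Wang is designed to have order four for smooth solutions of the biharmonic equation. We determine its accuracy on the lid-driven cavity, where the wall velocity is discontinuous. For Stokes flow in the unit square, with a constant speed on each wall and a uniform square grid, the stream function error on compact subsets is
$$\operatorname{Re}(c\,h^{\mu}\Psi)+O(h^4),\qquad \mu=2.7395\ldots+1.1190\ldots\mathrm i .$$
Here $\mu$ is the exponent of Moffatt's corner eddies, $\Psi$ is a biharmonic function determined by the wall speeds, and $c$ depends only on the scheme. We prove that $c\ne0$. The interior order for the driven cavity is therefore exactly $2.7395\ldots$, and the leading error oscillates periodically in $\log h$. An explicit combination of three grids restores interior order four. We also prove that a fixed correction of the wall speed at two nodes on each side of each corner restores it on a single grid.

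**Highlights**

- The exact interior order of the augmented HOC scheme on the Stokes driven cavity is $2.7395\ldots$.
- The leading error has the same logarithmic period as the Moffatt eddies.
- A sign argument shows that its coefficient does not vanish.
- Extrapolation with a complex exponent recovers interior order four.

## 1. Introduction

The lid-driven cavity is a standard test for biharmonic solvers. Its wall velocity jumps at two corners, so the stream function does not belong to $H^2$. The quantities usually reported, such as the strength of the primary vortex, are measured far from these corners. Their accuracy depends on how much of the corner error reaches the interior.

Li, Pan, Qian and Wang [1] recently combined the compact nine-point Laplacian with a one-sided formula for the boundary vorticity, which is treated as an augmented variable. Their convergence theorem concerns $C^6$ solutions and assumes an error bound for that variable. Their cavity computation reports ten digits but no order. We ask what this order is when the lid data are left unmodified.

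Existing error analyses fall into two groups. The first requires more regularity than the cavity has. The boundary formula in [1] is Briley's [2], and Wang and Liu [3] analyzed it for smooth flows. Pan, Li, Li and Fu [4] study a related compact scheme and smooth the lid velocity when they test its order. Müller, Schweiger and Süli [5] treat second-order differences for solutions in $H^s\cap H_0^2$ with $s>5/2$. The recent sharp pointwise finite element estimates in [6] concern solutions in $H_0^2$.

The second group admits discontinuous data. Cai and Wang [7] estimated finite element errors for the cavity. Durán, Gastaldi and Lombardi [8] improved this to first order, up to logarithms, for the velocity in $L^2$. These global estimates do not identify the interior order. In high-accuracy computations the singularity is often subtracted beforehand [9]. We know of no earlier determination of the interior order of a difference scheme for the unmodified cavity.

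Several of our tools have precedents. For second-order problems, corner effects on difference schemes were studied by Wasow [10], extrapolation with corner exponents by Blum and Rannacher [11], and local corner corrections by Zenger and Gietl [12]. Our integral equation is a lattice counterpart of the superposition method, whose continuous version Meleshko and Gomilko [13] analyzed by the Mellin transform.

Our contributions, all for the unit square with square cells and constant wall speeds, are the following.

- We expand the interior error with an $O(h^4)$ remainder and give a pointwise bound on the whole grid.
- We reduce the Schur complement on a lattice quadrant to scalar integral equations. From them we prove that the leading coefficient is nonzero, which gives a matching lower bound.
- We recover interior order four by explicit extrapolation, and we prove that a local correction with the same effect exists.

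Section 2 describes the problem and the scheme. Section 3 contains the convergence analysis, Section 4 the recovery of fourth order, and Section 5 the conclusions. Auxiliary proofs are in the appendix.

## 2. The augmented HOC scheme for cavity flows

Let $\Omega=(0,1)^2$ and consider
$$
\Delta^2u=0\ \text{ in }\Omega,\qquad u=0,\quad u_{\mathbf n}=g_N\ \text{ on }\partial\Omega, \tag{1}
$$
where $g_N$ is constant on each side. The driven cavity has $g_N=1$ on the top side and $g_N=0$ elsewhere. We write $r$ for the distance to the nearest corner and $d$ for the distance to $\partial\Omega$.

### 2.1. Corner singularities

We use two classical facts.

**(F1)** [14, 15] In the strip $0\le\operatorname{Re}\nu\le9/2$, the zeros of $\nu-\sin(\pi\nu/2)$ are $0$ and $1$. Those of $\nu+\sin(\pi\nu/2)$ are $0$, $\mu$ and $\bar\mu$, where
$$\mu=\sigma+\mathrm i\tau,\qquad \sigma=2.73959\ldots,\qquad \tau=1.11902\ldots.$$
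All these zeros are simple.

**(F2)** [16, 17] If $w\in H^2(\Omega)$ is biharmonic near a corner and $w=w_{\mathbf n}=0$ there, then $|\nabla^nw|\le C_nr^{1+\sigma-n}$ near that corner. If $\Omega'\Subset\Omega$ and $\psi\in C_c^\infty(\Omega')$, the solution $w\in H_0^2(\Omega)$ of $\Delta^2w=\psi$ satisfies
$$|\nabla^nw|\le C(\Omega')\|\psi\|_{C^6}\,r^{1+\sigma-n}\quad\text{in }\Omega,\qquad 0\le n\le8.$$

On the quadrant $x,y>0$, with polar coordinates $(r,\vartheta)$, define
$$
u^\pm=-\frac{2}{\pi\pm2}\Big[x\vartheta\pm y\Big(\frac\pi2-\vartheta\Big)\Big],\qquad
\Phi=r^{-\mu}\Big[x\sin\mu\vartheta+y\sin\mu\Big(\frac\pi2-\vartheta\Big)\Big].
$$
These functions are biharmonic and vanish on both axes. The functions $u^\pm$ are Taylor's scraping flows [18], with outward normal derivative $1$ on $x=0$ and $\pm1$ on $y=0$. The normal derivative of $\Phi$ vanishes on both axes because $\mu+\sin(\pi\mu/2)=0$.

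At each corner $P$, use local coordinates in which $\Omega$ lies in this quadrant. Let $g_1$ and $g_2$ be the values of $g_N$ on $x=0$ and $y=0$, and put
$$\gamma_P=\tfrac12(g_1+g_2),\qquad \gamma_P'=\tfrac12(g_1-g_2),\qquad u_P=\gamma_Pu^++\gamma_P'u^-.$$
Let $\Phi_P$ denote $\Phi$ in these coordinates. Let $\eta_P$ be a smooth radial cutoff, equal to $1$ within distance $1/8$ of $P$ and to $0$ beyond distance $1/4$.

The solution of (1) is the unique one with $u-\sum_P\eta_Pu_P\in H^2(\Omega)$. This difference solves a clamped problem whose data are smooth and vanish near the corners. Similarly, there is a unique biharmonic function $\Psi$ with
$$
\Psi-\sum_P\gamma_P\eta_P\Phi_P\in H_0^2(\Omega). \tag{2}
$$
For the driven cavity, $\gamma_P=1/2$ at the two upper corners and $\gamma_P=0$ at the lower ones.

### 2.2. HOC discretization and elimination of the auxiliary variables

Let $h=1/N$ with $N\ge4$, and let $\delta_x^2,\delta_y^2$ be the undivided second differences. The nine-point operator and its weighting operator are
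$$L_h=h^{-2}\big(\delta_x^2+\delta_y^2+\tfrac16\delta_x^2\delta_y^2\big),\qquad M=1+\tfrac1{12}(\delta_x^2+\delta_y^2).$$
The scheme of [1] for (1) is
$$
L_hU=MV,\qquad L_hV=0\qquad\text{at interior nodes}, \tag{3}
$$
with $U=0$ on $\partial\Omega$ and $V=0$ at the four corners, as prescribed in [1, Remark 1]. At the other nodes of the side $x=0$, the augmented variable $Q_j=V_{0j}$ satisfies
$$
Q_j=h^{-2}\big(6U_{1j}-\tfrac32U_{2j}+\tfrac29U_{3j}\big)+\frac{11}{3h}\,g_N. \tag{4}
$$
The remaining sides are treated in the same way.

On interior nodes, let $D_x,D_y$ be the matrices $\operatorname{tridiag}(-1,2,-1)$ in the two directions. Set
$$A=D_x+D_y-\tfrac16D_xD_y,\qquad M_0=I-\tfrac1{12}(D_x+D_y),$$
$$B(s)=1-\frac s6,\qquad W(s)=1-\frac s6+\frac{s^2}{72},\qquad \chi(s)=\frac{11}3+\frac{11}{18}s+\frac29s^2 .$$
For a side $\Gamma$, let $D_n$ and $D_t$ be its normal and tangential matrices. Let $J_\Gamma$ copy a vector on $\Gamma$ to the adjacent interior grid line. The first row of the one-dimensional matrix $\chi(D_n)$ is $(6,-\frac32,\frac29,0,\ldots)$.

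Take any pair with $U=0$ on $\partial\Omega$ and $V=0$ at the corners. Its residuals are
$$T^u=L_hU-MV,\qquad T^v=L_hV,\qquad T^q_\Gamma=h^{-2}J_\Gamma^{\mathsf T}\chi(D_n)U+\frac{11}{3h}g_N-Q_\Gamma .$$
We have
$$h^2L_hV=-AV+\sum_\Gamma B(D_t)J_\Gamma Q_\Gamma,\qquad MV=M_0V+\tfrac1{12}\sum_\Gamma J_\Gamma Q_\Gamma,$$
and $M_0B(D_t)+A/12=W(D_t)$. Eliminating $V$ and $Q$ gives the local identity
$$
\mathcal L_hU-G_h(g_N)=M_0T^v-h^{-2}AT^u+h^{-2}\sum_\Gamma W(D_t)J_\Gamma T^q_\Gamma, \tag{5}
$$
where
$$\mathcal L_h=h^{-4}\Big(A^2+\sum_\Gamma W(D_t)J_\Gamma J_\Gamma^{\mathsf T}\chi(D_n)\Big),\qquad G_h(g_N)=-\frac{11}{3h^3}\sum_\Gamma W(D_t)J_\Gamma g_N.$$
At nodes with $d\ge2h$, the operator $\mathcal L_h$ equals $L_h^2$.

Let $(Y,Z)=h^2\sum YZ$, with norm $\|\cdot\|_2$, and put $\|Z\|_*=h^{-2}\|AZ\|_2$ and $X=\chi(D_x)\chi(D_y)$. Since $W>0$ and $\chi\ge1$ on $[0,4]$,
$$
X\mathcal L_h\ \text{is symmetric},\qquad (X\mathcal L_hZ,Z)\ge\|Z\|_*^2. \tag{6}
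$$
Hence (3)–(4) is uniquely solvable, and its solution satisfies $\mathcal L_hU=G_h(g_N)$.

## 3. Convergence analysis

Constants below are independent of $h$. They may depend on $g_N$ and on the compact set under consideration.

**Theorem 1.** *There is a constant $c\in\mathbb C\setminus\{0\}$, depending only on the scheme, with the following properties. Let $g_N$ be constant on each side, let $U$ solve (3)–(4), and let $h$ be sufficiently small.*

1. *At every interior node, $|U-u|\le Ch^\sigma r^{1-\sigma}$.*
2. *Uniformly on the nodes of any compact set $\Omega_0\subset\Omega$,*
$$
U-u=\operatorname{Re}(c\,h^\mu\Psi)+O(h^4). \tag{7}
$$
3. *If some $\gamma_P\neq0$, as for the driven cavity, then on every closed disc $\Omega_0\subset\Omega$ of positive radius,*
$$C^{-1}h^\sigma\le\max_{\text{nodes in }\Omega_0}|U-u|\le Ch^\sigma .$$

**Remark 1.** At a point with $\Psi\ne0$, the leading error is
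$$|c\Psi|\,h^\sigma\cos\big(\tau\log h+\arg(c\Psi)\big).$$
It reverses sign whenever $N$ is multiplied by $e^{\pi/\tau}\approx16.57$, the size ratio of successive Moffatt eddies. If the four values of $g_N$ are $g,-g,g,-g$, then $\Psi=0$. The interior error is then $O(h^4)$ despite the discontinuities.

The proof uses three lemmas. We measure residuals by
$$\|R\|_{\rm res}=\max_{d\ge2h}h^{-4}r^{7-\sigma}|R|+\max_{d=h}h^{-1}r^{4-\sigma}|R|.$$

**Lemma 1.** *Suppose $w=0$ on $\partial\Omega$ and $|\nabla^nw|\le r^{1+\sigma-n}$ for $0\le n\le8$. Then*
$$\|\mathcal L_hw-G_h(w_{\mathbf n})-M_0M\Delta^2w\|_{\rm res}\le C.$$
*The bound at a node uses the hypotheses only within distance $4h$ of it.*

**Lemma 2.** *Suppose $E=0$ on $\partial\Omega$ and $\|\mathcal L_hE\|_{\rm res}\le1$. For small $h$, we have $|E|\le Ch^\sigma$ at all nodes and $|E|\le Ch^4$ on compact subsets of $\Omega$.*

These two lemmas are proved in the appendix. The third is the main step. For use in Section 4, it allows a finitely supported real perturbation $\varepsilon=(\varepsilon_j)_{j\ge1}$ of the data.

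**Lemma 3.** *The scheme with $h=1$ on the quadrant has a solution $U^+$ with data $1+\varepsilon_j$ at the $j$th node of each axis. It has a solution $U^-$ with data $1$ on $x=0$ and $-1$ on $y=0$. At nodes with $r\ge1$,*
$$U^+=u^++\operatorname{Re}\big(c(\varepsilon)\Phi\big)+\rho^++O(r^{-8}),\qquad U^-=u^-+\rho^-+O(r^{-8}).$$
*The functions $\rho^\pm$ are smooth, vanish on the axes, and satisfy $|\nabla^n\rho^\pm|\le C_nr^{-3-n}$ for $r\ge1$. Moreover, $c(0)\ne0$.*

### 3.1. The Schur complement on a quadrant

For $0<\theta\le\pi$, define
$$s=2-2\cos\theta,\qquad m=1-\frac s{12},\qquad k=\sqrt{s/m},\qquad 2\cosh\alpha=2+\frac s{B},\qquad z=e^{-\alpha},$$
with $\alpha>0$. From now on $B,W,\chi$ are evaluated at $s$. The variable $k$ increases from $0$ to $k_0=\sqrt6$, and $m=(1+k^2/12)^{-1}\in[2/3,1]$.

Direct substitution shows that the pair
$$U=-xz^x\sin y\theta,\qquad V=\frac{2B^2\sinh\alpha}{W}\,z^x\sin y\theta$$
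solves (3) with $h=1$. We superpose these modes and set
$$
U^\pm(x,y)=F(x,y)\pm F(y,x),\qquad F(x,y)=-x\int_0^\pi\omega(\theta)e^{-x\alpha}\sin y\theta\,d\theta, \tag{8}
$$
with the corresponding superposition for $V$. We write the amplitude as
$$
\omega=\frac{22}{3\pi}\,\frac{\varphi(k)}{\chi B^2\sinh\alpha},\qquad \varphi\in L^\infty(0,k_0). \tag{9}
$$
Then $U^\pm=0$ on the axes and $V=0$ at the origin. By symmetry, it remains to impose (4) on $x=0$. Throughout, $\varepsilon=0$ for the minus sign. Since $6\sin\theta-\frac32\sin2\theta+\frac29\sin3\theta=\chi\sin\theta$, the condition for integers $y\ge1$ is
$$
\int_0^\pi\omega\Big[\frac{2B^2\sinh\alpha}{W}+6z-3z^2+\tfrac23z^3\Big]\sin y\theta\,d\theta
\pm\int_0^\pi\omega\chi\sin\theta\;ye^{-y\alpha}\,d\theta=\tfrac{11}3(1+\varepsilon_y). \tag{10}
$$

Let primes denote values at a second angle $\theta'$. We use the sine expansions
$$1=\frac2\pi\int_0^\pi\frac{\sin\theta}{s}\sin y\theta\,d\theta,\qquad
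ye^{-y\alpha'}=\frac4\pi\int_0^\pi\frac{\sinh\alpha'\sin\theta}{(2\cosh\alpha'-2\cos\theta)^2}\sin y\theta\,d\theta,$$
together with
$$2\cosh\alpha'-2\cos\theta=\frac{mm'(k^2+k'^2)}{B'},\qquad \frac{\sin\theta\,d\theta}{m^2}=k\,dk .$$
The three terms of (10) then become $\frac{22}{3\pi}\int_0^\pi\frac{\sin\theta\sin y\theta}{ms}(\cdot)\,d\theta$ applied to the three terms of
$$
b\varphi\pm K\varphi=f\qquad\text{on }(0,k_0). \tag{11}
$$
Here
$$K\varphi(k)=\frac4\pi\int_0^{k_0}\frac{k^2l\,\varphi(l)}{(k^2+l^2)^2}\,dl,\qquad f=m+ms\sum_j\varepsilon_j\frac{\sin j\theta}{\sin\theta},$$
$$
b=\frac{ms}{\chi\sin\theta}\Big(\frac2W+\frac{6z-3z^2+\frac23z^3}{B^2\sinh\alpha}\Big). \tag{12}
$$
Thus (11) implies (10). The following bounds are proved in the appendix.

**Lemma 4.** *The function $b$ is analytic at $k=0$. It satisfies $b\ge1$ on $(0,k_0)$ and $b\le1+k^4/8$ for $k\le0.2$.*

The operator $K$ is positive, with norm at most $2/\pi$ on $L^\infty$. Hence $\varphi\mapsto(f\mp K\varphi)/b$ is a contraction. Equation (11) has a unique bounded solution, with $\|\varphi\|_\infty\le C\|f\|_\infty$.

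### 3.2. Proof of Lemma 3

We write $O_*(k^a)$ for a smooth function whose $n$th derivative is $O(k^{a-n})$ as $k\to0$, for every $n$.

*Step 1: expansion of $\varphi$.* Extend $\varphi$ by zero to $(0,\infty)$ and put $p=\varphi\pm K\varphi$. This function is bounded and is $O(k^{-2})$ at infinity. On $(0,k_0)$,
$$
p=f-(b-1)\varphi=1+f_2k^2+O(k^4), \tag{13}
$$
where $f_2$ is the coefficient of $k^2$ in $f$, which is analytic in $k^2$.

Let $\widehat p(\nu)=\int_0^\infty k^{-\nu-1}p(k)\,dk$ for $-2<\operatorname{Re}\nu<0$. By (13), it continues to $-2<\operatorname{Re}\nu<4$, with at most simple poles at $0$ and $2$. It is bounded on closed substrips away from these poles.

A beta integral shows that the Mellin multiplier of $K$ is $\nu/\sin(\pi\nu/2)$. Therefore
$$
\pm K\varphi(k)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\nu=-1/2}\frac{\nu\,\widehat p(\nu)}{\nu\pm\sin(\pi\nu/2)}\,k^\nu\,d\nu .
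$$
The integrand decays exponentially, so we may differentiate under the integral and move the contour. Moving it to $\operatorname{Re}\nu=3$ and using (F1) gives
$$
\pm K\varphi=1-\varphi_0+f_2k^2-\varphi_1(k)+O_*(k^3),\qquad \varphi_0=\frac{\pi}{\pi\pm2}. \tag{14}
$$
For the minus sign, $\varphi_1=c_2k$ with $c_2$ real. For the plus sign,
$$
\varphi_1=\operatorname{Re}(c_1k^\mu),\qquad c_1=\frac{2\mu\,\widehat p(\mu)}{1+\frac\pi2\cos(\pi\mu/2)}. \tag{15}
$$

It follows that $\varphi=(f\mp K\varphi)/b=\varphi_0+O(k)$. Then (13) improves to $p=1+f_2k^2+p_4k^4+O(k^5)$. We may now move the contour to $\operatorname{Re}\nu=9/2$, which improves the remainder in (14) to $O_*(k^4)$. The terms $f_2k^2$ cancel in $f\mp K\varphi$, and so
$$
\varphi=\varphi_0+\varphi_1(k)+O_*(k^4). \tag{16}
$$

*Step 2: the far field.* Taylor expansion shows that each of $k$, $\alpha$ and $\frac3{11}\chi B^2\sinh\alpha$ equals $\theta+O_*(\theta^5)$. By (9) and (16),
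$$\omega=\omega_0+O_*(\theta^3),\qquad \omega_0=\frac{2}{\pi\theta}\big(\varphi_0+\varphi_1(\theta)\big).$$
Let $\zeta(\theta)$ be a smooth cutoff, equal to $1$ near zero and supported in a sufficiently short interval.

By (11) and (12), $\omega$ is $\sin\theta$ times a smooth function of $s\in(0,4]$. For integer $y$, the part of the integrand in (8) containing $1-\zeta$ therefore extends smoothly and evenly across $\theta=\pi$. Also, $\alpha$ is bounded below on its support. Integration by parts over $(0,2\pi)$ shows that this part of $F$ is $O(r^{-n})$ for every $n$.

The part containing $\zeta$ is defined for all real $x,y\ge0$. The amplitude $\beta=\zeta(\omega e^{-x\alpha}-\omega_0e^{-x\theta})$ satisfies
$$|\partial_x^{n_1}\partial_\theta^{n_2}\beta|\le C\theta^{3+n_1-n_2}e^{-x\theta/2}.$$
Hence the derivatives of order $n$ of $\int\beta\sin y\theta\,d\theta$ are $O(r^{-4-n})$. For $x\ge y$ this follows by integrating the bound. For $y>x$, split the integral smoothly at $\theta=1/y$ and integrate by parts in the outer piece.

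For the terms of $\omega_0$ we use
$$\int_0^\infty\theta^{\nu-1}e^{-x\theta}\sin y\theta\,d\theta=\Gamma(\nu)r^{-\nu}\sin\nu\vartheta\qquad(x>0),$$
with value $\vartheta$ when $\nu=0$. Inserting $\zeta$ changes this integral by a function that is smooth up to $x=0$ and decays rapidly with all its derivatives. This follows from repeated integration by parts against $e^{-(x\pm\mathrm iy)\theta}$.

After multiplication by $x$, all remainders vanish on both axes. The term $\varphi_0$ produces $u^\pm$. For the minus sign, $\varphi_1$ contributes a multiple of $xy/r^2$ to $F$, which cancels in $F(x,y)-F(y,x)$. For the plus sign it produces $\operatorname{Re}(c(\varepsilon)\Phi)$, where
$$
c(\varepsilon)=-\frac2\pi\Gamma(\mu)c_1=-\frac{4\,\Gamma(\mu+1)\,\widehat p(\mu)}{\pi\big(1+\frac\pi2\cos(\pi\mu/2)\big)}. \tag{17}
$$
This proves the two expansions.

*Step 3: the coefficient is nonzero.* Take the plus sign and $\varepsilon=0$, so that $f=m$. Since $2/\pi<2/3\le m\le1\le b$, the contraction preserves the set $0\le\varphi\le1$. The solution therefore satisfies $0\le\varphi\le1$, and $0\le K\varphi\le1$ on $(0,\infty)$.

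Put $k=k_0t$, so that $m=(1+t^2/2)^{-1}$. For $0<t<1$ define
$$\Pi(t)=p-1+\frac{t^2}2=\frac{t^4}{4+2t^2}-(b-1)\varphi .$$
Since $k_0e^{-\pi/\tau}<0.2$, Lemma 4 gives
$$
\Pi(t)\le\tfrac14t^4\quad(0<t<1),\qquad \Pi(t)\ge-\tfrac92t^4\quad(0<t\le e^{-\pi/\tau}). \tag{18}
$$
The analytic continuation of $\widehat p$ is
$$
k_0^\mu\,\widehat p(\mu)=\Big[\frac1{2(\mu-2)}-\frac1\mu\Big]+\int_0^1t^{-\mu-1}\Pi(t)\,dt+\int_1^\infty t^{-\mu-1}K\varphi(k_0t)\,dt. \tag{19}
$$
We bound the imaginary part of each term from above.

The bracket has imaginary part $-0.3109\ldots+0.1277\ldots<-0.18$.

The first integral has imaginary part $\int_0^\infty e^{\sigma v}\Pi(e^{-v})\sin\tau v\,dv$. Set
$$I_0=\frac{\tau}{(4-\sigma)^2+\tau^2}<0.395,\qquad q_0=e^{-\pi(4-\sigma)/\tau}<0.0292.$$
The integral of $e^{-(4-\sigma)v}|\sin\tau v|$ over the set where the sine is positive is $I_0/(1-q_0)<0.41$. Over the set where it is negative, the integral is $q_0I_0/(1-q_0)<0.012$. The sine is negative only for $v>\pi/\tau$. By (18), the imaginary part is at most $0.41/4+4.5\cdot0.012=0.1565$.

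In the last integral, $\operatorname{Im}t^{-\mu}\le0$ for $1\le t\le e^{\pi/\tau}$. Its imaginary part is thus at most $\int_{16}^\infty t^{-\sigma-1}dt<0.001$.

Altogether, $\operatorname{Im}\big(k_0^\mu\widehat p(\mu)\big)<-0.02$. By (17), $c(0)\ne0$. ∎

### 3.3. Proof of Theorem 1

We allow the data in (4) to be changed to $g_N+\gamma_P\varepsilon_j$ at the $j$th node from each corner $P$, on both sides through $P$. The function $u$ is unchanged. Write $G_h$ for the resulting right-hand side and $c=c(\varepsilon)$. The theorem is the case $\varepsilon=0$.

In the coordinates at $P$, define
$$U_P=h(\gamma_PU^++\gamma_P'U^-)(\cdot/h),$$
and set
$$w=u-\sum_P\eta_Pu_P+\operatorname{Re}\Big[ch^\mu\Big(\Psi-\sum_P\gamma_P\eta_P\Phi_P\Big)\Big],\qquad \widetilde U=w+\sum_P\eta_PU_P.$$
The functions $u^\pm$ and $\Phi$ are homogeneous of degrees $1$ and $1-\mu$. Lemma 3 therefore gives
$$
\widetilde U=u+\operatorname{Re}(ch^\mu\Psi)+h^4\rho_h+O(h^9r^{-8}) \tag{20}
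$$
at interior nodes. Here $\rho_h$ vanishes on $\partial\Omega$, and $|\nabla^n\rho_h|\le C_nr^{-3-n}$ for $r\ge h$.

We claim that $\|\mathcal L_h\widetilde U-G_h\|_{\rm res}\le C$.

At nodes with $r\le1/10$, the function $U_P$ satisfies the scheme exactly. By (5), the residual there is $\mathcal L_hw$. Near the corner, $w$ is biharmonic and clamped, and by (F2) it obeys $|\nabla^nw|\le Cr^{1+\sigma-n}$ uniformly in $h$. Lemma 1 gives the required bound.

At nodes with $r>1/10$, we use (20). There the function $u+\operatorname{Re}(ch^\mu\Psi)$ is uniformly smooth, is biharmonic, and has the boundary data (1). Lemma 1 applies to it. The term $h^4\mathcal L_h\rho_h$ is $O(h^4)$ when $d\ge2h$. It is $O(h)$ when $d=h$, because $\rho_h=O(h)$ on the stencil. The last term of (20) contributes $O(h^5)$. This proves the claim.

Lemma 2 now shows that $\widetilde U-U$ is $O(h^\sigma)$ everywhere and $O(h^4)$ on compact subsets. Combining this with (20) and $|\Psi|\le Cr^{1-\sigma}$ proves parts 1 and 2.

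For part 3, let $\varepsilon=0$ and $\gamma_P\ne0$. On the bisector at $P$,
$$\Psi=\sqrt2\,\gamma_P\sin(\pi\mu/4)\,r^{1-\mu}+O(1).$$
For every real $\phi$, the function $\operatorname{Re}(e^{\mathrm i\phi}\Psi)$ is therefore unbounded. It is real analytic in $\Omega$, so it cannot vanish identically on a disc. By compactness,
$$\min_\phi\max_{\Omega_0}|\operatorname{Re}(e^{\mathrm i\phi}\Psi)|>0.$$
By uniform continuity, a positive lower bound persists on the nodes for small $h$. Since $c(0)\ne0$, the conclusion follows from (7). ∎

## 4. Recovery of fourth order

We write $U_h$ for the solution with mesh size $h$.

**Theorem 2.** *Let $g_N$ be constant on each side.*

1. *Let $N$ be divisible by four. At the nodes of the coarsest grid in any compact subset of $\Omega$,*
$$
\frac{|2^\mu|^2U_h-2\operatorname{Re}(2^\mu)\,U_{2h}+U_{4h}}{|2^\mu-1|^2}=u+O(h^4). \tag{21}
$$
*If some $\gamma_P\ne0$, no combination $\lambda U_h+(1-\lambda)U_{2h}$ with fixed real $\lambda$ has order greater than $\sigma$ on a disc.*

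2. *There is a real sequence $\varepsilon$ with at most two nonzero entries, independent of $h$ and $g_N$, with the following property. Replace $g_N$ in (4) by $g_N+\gamma_P\varepsilon_j$ at the $j$th node from each corner $P$, on both sides through $P$. Then $U_h-u=O(h^4)$ on compact subsets of $\Omega$ as $h\to0$.*

The weights of $U_h,U_{2h},U_{4h}$ in (21) are approximately $1.23668$, $-0.26440$ and $0.02772$.

*Proof.* The polynomial $t^2-2\operatorname{Re}(2^\mu)t+|2^\mu|^2$ vanishes at $t=2^\mu$ and equals $|2^\mu-1|^2$ at $t=1$. Hence (21) follows from (7). A two-grid combination multiplies $c$ by $\lambda+(1-\lambda)2^\mu$. This factor is nonzero because $2^\mu$ is not real, so the lower bound of Section 3.3 applies.

For part 2, Section 3.3 shows that it suffices to achieve $c(\varepsilon)=0$. The map $\varepsilon\mapsto\widehat p(\mu)$ is real affine, say with linear part $\sum_j\varepsilon_j\ell_j$. We show that the numbers $\ell_j$ span $\mathbb C$ over $\mathbb R$.

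For real $f\in k^4C[0,k_0]$, solve (11) with the plus sign and set $\ell(f)=\widehat p(\mu)$. Extend $f$ by zero. We have $(b-1)\varphi=(1-1/b)(f-K\varphi)$ and $0\le1-1/b\le Ck^4$. It follows that
$$|\ell(f)-\widehat f(\mu)|\le C\|f\|_\infty .$$
In particular, $\ell$ is continuous in the norm $\|k^{-4}f\|_\infty$.

Choose a real $f_0\in C_c(0,k_0)$ with $\widehat f_0(\mu)\ne0$. As $t\to0$,
$$\ell\big(f_0(\cdot/t)\big)=t^{-\mu}\widehat f_0(\mu)+O(1).$$
Since $\tau\ne0$, the range of $\ell$ is not contained in a real line.

The functions $ms\sin j\theta/\sin\theta$ span $ms$ times the polynomials in $s$. This span contains $ms^2=m^3k^4$ times any such polynomial, and these products are dense in $k^4C[0,k_0]$. Hence the $\ell_j$ span $\mathbb C$. Two of them form a real basis, and the corresponding entries of $\varepsilon$ can be chosen to make $\widehat p(\mu)=0$. ∎

Part 2 is an existence statement. The proof does not identify the two nodes or the values of the corrections.

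## 5. Conclusions

On the Stokes driven cavity, the augmented HOC scheme has interior order exactly $2.7395\ldots$. Each discontinuity excites a decaying corner mode with Moffatt's exponent and a provably nonzero amplitude. After this mode is removed, by extrapolation or by a local change of the data, the interior error is $O(h^4)$.

The analysis covers the two-dimensional constant-coefficient problem on the unit square with square cells. Locating the correction nodes, and treating unequal mesh sizes or the Navier–Stokes equations, are left open.

## Appendix A. Proofs of auxiliary lemmas

**Proof of Lemma 1.** At nodes with $r\le10h$, each of the three terms is $O(h^{\sigma-3})$, which is the required bound. At the other nodes, apply (5) with $U=w$, $V=\Delta w$ and $g_N=w_{\mathbf n}$. The distance $r$ varies by a bounded factor on each stencil.

The truncation error $T^u=L_hw-M\Delta w$ is defined at all real points with $d\ge h$. Taylor's formula gives
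$$|\nabla^nT^u|\le Ch^4r^{\sigma-5-n}\quad(n\le2),\qquad |T^v-M\Delta^2w|\le Ch^4r^{\sigma-7}.$$
Formula (4) is exact for quartic polynomials in the normal variable that vanish on the side. Thus $|T^q|\le Ch^3r^{\sigma-4}$.

If $d\ge2h$, the boundary terms in (5) vanish, and $-h^{-2}AT^u=L_hT^u=O(h^4r^{\sigma-7})$. If $d=h$, the last two terms in (5) are $O(h^2r^{\sigma-5}+hr^{\sigma-4})=O(hr^{\sigma-4})$. ∎

**Proof of Lemma 2.** *Step 1: the energy bound.* The eigenvalue of $h^{-2}A$ on $\sin n_1\pi x\,\sin n_2\pi y$ is at least $\frac83(n_1^2+n_2^2)$. We also have
$$(n_1^2+n_2^2)^2\ge n_1^{2.8}n_2^{1.2},\qquad \sum_{n\ge1}n^{-1-2a}\sin^2n\pi x\le C_ax^{2a}\quad(0<a<1).$$
Expand a grid function $Z$ in sines and apply the Cauchy–Schwarz inequality. By the symmetries of the square,
$$
|Z|\le Cd^{0.9}r^{0.1}\|Z\|_*. \tag{22}
$$
Since $\sigma<2.9$, it follows that for any $R$,
$$
|(R,Z)|\le C\|R\|_{\rm res}\|Z\|_*\Big(h^6\sum_{d\ge2h}r^{\sigma-6}+h^{3.9}\sum_{d=h}r^{\sigma-3.9}\Big)\le Ch^\sigma\|R\|_{\rm res}\|Z\|_*. \tag{23}
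$$
The matrix $X$ is uniformly bounded and commutes with $A$. By (6) and (23),
$$\|E\|_*^2\le(\mathcal L_hE,XE)\le Ch^\sigma\|E\|_*.$$
Hence $\|E\|_*\le Ch^\sigma$, and (22) gives $|E|\le Ch^\sigma$.

*Step 2: duality.* Fix $\Omega'\Subset\Omega$ and $\psi\in C_c^\infty(\Omega')$ with $\|\psi\|_{C^6}\le1$. Let $w\in H_0^2(\Omega)$ solve $\Delta^2w=\psi$. By (F2) and Lemma 1, the residual $R=\mathcal L_hw-M_0M\psi$ satisfies $\|R\|_{\rm res}\le C$. The symmetry in (6) gives
$$(E,XM_0M\psi)=(\mathcal L_hE,Xw)-(R,XE).$$
The last term is $O(h^{2\sigma})$ by (23) and Step 1.

The clamped conditions and (F2) give $|w|\le Cd^2r^{\sigma-1}$. The same bound holds for $Xw$, because $X$ has a fixed stencil. Therefore
$$|(\mathcal L_hE,Xw)|\le Ch^4\Big(h^2\sum_{d\ge2h}r^{2\sigma-6}+h\sum_{d=h}r^{2\sigma-5}\Big)\le Ch^4 .$$
Finally, $XM_0M\psi=\chi(0)^2\psi+O(h^2)$ and $E=O(h^\sigma)$. We conclude that
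$$
|(E,\psi)|\le Ch^4\|\psi\|_{C^6}\qquad\text{for all }\psi\in C_c^\infty(\Omega'). \tag{24}
$$

*Step 3: interior regularity.* We use the standard argument for elliptic difference operators [19]. Regard compactly supported grid functions as periodic, and define the discrete Sobolev norms $H_h^n$ by Fourier coefficients. For $\eta\in C_c^\infty(\Omega')$, (24) bounds the coefficient of $\eta E$ at frequency $\xi$ by $Ch^4(1+|\xi|)^6$. Thus $\|\eta E\|_{H_h^{-8}}\le Ch^4$.

The symbol of $L_h^2$ is comparable to $|\xi|^4$. The commutator $[L_h^2,\eta]$ is a finite sum of translated difference quotients of order at most three, with uniformly smooth coefficients. If $\eta'\in C_c^\infty(\Omega')$ equals $1$ near $\operatorname{supp}\eta$, then for integers $-7\le n\le2$ and small $h$,
$$\|\eta E\|_{H_h^n}\le C\big(\|\eta L_h^2E\|_2+\|\eta'E\|_{H_h^{n-1}}\big).$$
The first term is $O(h^4)$ by hypothesis. Ten applications with nested cutoffs give $\|\eta E\|_{H_h^2}\le Ch^4$. This norm controls the maximum norm. ∎

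**Proof of Lemma 4.** Put $a=\tanh(\alpha/2)$ and $\xi=a^2\in(0,3/4)$. Then
$$z=\frac{1-a}{1+a},\qquad s=\frac{12\xi}{3-\xi},\qquad k^2=\frac{12\xi}{3-2\xi},\qquad \sin\theta=\frac{2a\sqrt{9-12\xi}}{3-\xi},$$
$$B=\frac{3(1-\xi)}{3-\xi},\qquad W=\frac{9-12\xi+5\xi^2}{(3-\xi)^2},\qquad \chi=\frac{99+85\xi^2}{3(3-\xi)^2}.$$
Substitution in (12) gives $b=b_1b_2$, where
$$b_1=\frac{3-2\xi}{\sqrt{9-12\xi}},\qquad b_2=\frac{(1-\xi/3)^3}{11+\frac{85}9\xi^2}\Big[\frac{108a}{9-12\xi+5\xi^2}+\frac{11+32a+29a^2}{(1+a)^4}\Big].$$
In particular, $b$ is analytic at $k=0$. The bracket equals $11(1+\xi)+\xi^2Y$, with
$$Y=\frac{35+64a+53a^2+16a^3}{(1+a)^4}+\frac{a(132-80\xi)}{9-12\xi+5\xi^2}.$$

*Lower bound.* For $0\le a\le1$, the two terms of $Y$ are at least $21/(1+a)$ and $14a$. Hence $Y\ge2\sqrt{294}-14>20$. Expanding,
$$(1-\xi/3)^3(11+11\xi+20\xi^2)=11+\tfrac{85}9\xi^2+\xi^2(3-15\xi)+\tfrac{\xi^2}{27}(6-47\xi+169\xi^2-20\xi^3).$$
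The last polynomial is at least $6-47\xi+154\xi^2$, which is positive. On $[0,3/4]$, the maximum of $(15\xi-3)(3-2\xi)^2$ is attained at $\xi=19/30$ and is less than $22$. Therefore
$$b_2\ge1-\frac{\xi^2\max(15\xi-3,0)}{11}\ge1-\frac{2\xi^2}{(3-2\xi)^2}\ge\sqrt{1-\frac{4\xi^2}{(3-2\xi)^2}}=\frac1{b_1}.$$

*Upper bound.* If $k\le0.2$, then $a\le k/2\le0.1$. In this range,
$$Y\le\frac{35}{1+a}+15a\le35,\qquad 11(1+\xi)(1-\xi/3)^3\le11-7\xi^2 .$$
Hence $b_2\le(11+28\xi^2)/(11+\frac{85}9\xi^2)\le1+1.7\xi^2$. Also, $b_1\le1+2\xi^2/(9-12\xi)\le1+0.23\xi^2$. Thus $b\le1+2\xi^2\le1+k^4/8$. ∎
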